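\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\EB}{\widehat E_B}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The sharp signal strength for recovering clustered patterns across quantile levels in varying-coefficient regional quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustered patterns in a varying-coefficient regional quantile model show where in the outcome distribution, at each age, the effect of a risk factor changes. We determine, up to constants, how large these changes must be for the pattern to be recoverable. The model has a fixed number of bounded covariates. Its conditional quantiles are the sum of an $s$-smooth surface with a regular density and abrupt increases across separated $r$-smooth curves $\tau=g_k(t)$, where $s,r>1$ are known. The critical signal strength is polynomially smaller than $n^{-1/2}$, although the surface itself can be estimated only at the rate $n^{-s/(2s+1)}$. For jumps at unknown constant levels it equals $n^{-(3s+1)/(4s+2)}\sqrt{\log n}$ when $s<1+\sqrt2$, and $n^{-s/(s+1)}$ otherwise. Above a large multiple of the critical strength, a scan algorithm finds the exact number of boundaries, locates them consistently, and identifies exactly which coefficients change across each. Below a small multiple, no test for the presence of a boundary asymptotically outperforms guessing.
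\end{abstract}

\noindent\textbf{Keywords:} Beta-min condition, Clustered pattern, Minimax detection, Regional quantile regression, Varying-coefficients

\section{Introduction}

A risk factor for high body mass index or cholesterol may matter little for most people and a great deal for those above a certain percentile. That percentile may itself depend on age. A health outcome study then needs to know how many such thresholds there are, where they lie, and which risk factors change their effect at each.

Park, Lee and Hong \cite{PLH} posed this question in the varying-coefficient (VC) regional quantile model
\begin{equation}\label{model}
Q_Y(\tau\mid T=t,X=x)=x^\top\beta^o(t,\tau),\qquad t\in[0,1],\quad \tau\in\Delta .
\end{equation}
Here $T$ is age, $X\in\mathbb R^p$ contains the risk factors, and $\Delta\subset(0,1)$ is an interval of levels. They search for clusters of $\beta^o$ in the $(t,\tau)$ plane with a fused Lasso on a K-nearest neighbor (KNN) graph. Their recovery theorem asks for differences of order at least $\{|S|\log(np)/n\}^{1/2}$, where $|S|$ counts the nonzero differences across graph edges. It also assumes a smooth, positive conditional density at every level in $\Delta$. This excludes jumps in $\tau$, including the coefficient $5\cdot1\{\tau>0.5\}$ in their simulations. The signal strength needed to find clusters across quantile levels was therefore left open.

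Neighboring results in regression do not supply the answer. The theory of the KNN fused Lasso bounds the estimation error for a mean \cite{PSCW} or a single quantile \cite{YP}. Li and Sang \cite{LS} cluster coefficients over space, and Jiang et al.\ \cite{JWB} fuse slopes over finitely many levels. Change point methods for quantile regression treat breaks in time or in a covariate \cite{OQ,ZWZ}. A change in $\tau$ differs from a break in an observed variable: it thins out the observations along an unknown surface.

The closest earlier work is in image analysis. The rate $n^{-\alpha/(\alpha+1)}$ is classical for estimating an $\alpha$-smooth support boundary \cite{KT}. Arias-Castro et al.\ \cite{ADH,AEL} detect an excess of points near a smooth curve in a uniform background by counting in thin strips, and our first scan adapts that idea. Our lower bound builds on the second moment method with unpredictable paths \cite{ACHZ,BPP,HM}. In \eqref{model}, however, the background distribution is unknown. Moreover, observations far from a boundary carry information on its position, because a prescribed fraction of them lies below it. This information creates a second regime, and a lower bound must account for it.

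We work with fixed $p$, bounded covariates, known smoothness, and separated boundaries that are graphs over the whole age range (Assumptions \ref{a1}--\ref{a3}). Our main findings in this setting are as follows:
(1) an explicit rate $a_n$ is, up to constants, the necessary and sufficient beta-min condition for recovering the number of boundaries and the coefficients that change across each;
(2) $a_n$ is polynomially smaller than $n^{-1/2}$, whereas a change across age cannot be detected below the much larger nonparametric rate;
(3) $a_n$ has two regimes, which for jumps at constant levels meet at smoothness $1+\sqrt2$;
and (4) the same theory covers steep continuous transitions, so the fast rates do not depend on gaps in the support of $Y$.

Section \ref{sec2} gives the model, the theorems and the algorithm. Section \ref{sec3} evaluates the rate in examples, and Section \ref{sec4} concludes. Additional notations, complementary results and all proofs are in the Appendix.

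\section{Varying-Coefficient Quantile model with clustered patterns}\label{sec2}

We observe independent copies $(t_i,x_i,y_i)$, $i=1,\ldots,n$, of $(T,X,Y)$ satisfying \eqref{model} with $\Delta=[\tau_L,\tau_U]$. Nothing is assumed about quantiles outside $\Delta$. The coefficient function has a smooth part and a clustered part:
\begin{equation}\label{clusters}
\beta^o(t,\tau)=\beta^c(t,\tau)+\sum_{k=1}^m J_k\Psi_k(t,\tau).
\end{equation}
Here $m\ge0$ and $J_k\in\mathbb R^p\setminus\{0\}$. The function $\Psi_k(t,\cdot)$ is nondecreasing and left-continuous, equals $0$ for $\tau\le g_k(t)$, and equals $1$ for $\tau>g_k(t)+\omega$. We call $g_k$ the $k$th \emph{boundary} and $[g_k(t),g_k(t)+\omega]$ its \emph{transition zone}. The basic case $\omega=0$ gives the jumps $\Psi_k=1\{\tau>g_k(t)\}$. All of $m$, $\beta^c$, $J_k$, $g_k$ and $\Psi_k$ are unknown.

Let $S_k=\mathrm{support}(J_k)$. The $j$th coefficient is split into clusters by those boundaries for which $j\in S_k$, so different coefficients may have different partitions. We aim to recover $m$ and $S_1,\ldots,S_m$ exactly, and $g_1,\ldots,g_m$ consistently. One cannot also demand the exact cluster of every node of the KNN graph: this is impossible even for a jump of fixed size (Proposition \ref{prop} in Appendix \ref{appB}).

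\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$th unit vector, and $\vee,\wedge$ for maximum and minimum. The H\"older ball $\cH^s(L)$ consists of the functions whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of that order are H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$. By convention, $\cH^\infty(L)$ denotes the \emph{constant} functions bounded by $L$.

We fix $p$, $\Delta$, $s\in(1,\infty)$, $r\in(1,\infty]$, $L\ge2$ and $0<\delta\le(\tau_U-\tau_L)/4$. Positive constants $c,C$, with or without subscripts, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on these quantities. The width $\omega$ may depend on $n$. Put
\[
\alpha=s\wedge r,\qquad w=n^{-s/(2s+1)},\qquad h_0=\omega\vee n^{-\alpha/(\alpha+1)},\qquad
H_n=\begin{cases}w^{-1/r},&r<\infty,\\ \log n,&r=\infty.\end{cases}
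\]
Thus $w$ is the usual rate for estimating an $s$-smooth function of age \cite{Stone}, and $H_n$ is the order of the metric entropy of $\cH^r(L)$ at resolution $w$. The critical signal strength is
\begin{equation}\label{rate}
a_n=a_n^G\wedge a_n^R,\qquad
a_n^G=\Big(\frac{h_0^{1-1/\alpha}}{n}\Big)^{1/2},\qquad
a_n^R=\Big(\frac{wH_n}{n}\Big)^{1/2}.
\end{equation}

\subsection{Theoretical properties}

We use the following conditions.

\begin{assumption}\label{a1}
$T$ has a density on $[0,1]$ with values in $[1/L,L]$. Almost surely, $X_1=1$, $\|X\|\le L$, and the smallest eigenvalue of $E(XX^\top\mid T)$ is at least $1/L$.
\end{assumption}

\begin{assumption}\label{a2}
Each $\beta_j^c$ belongs to $\cH^s(L)$ on $[0,1]\times\Delta$. For $(t,x)$ in the support of $(T,X)$, the function $\tau\mapsto x^\top\partial_\tau\beta^c(t,\tau)$ is $L$-Lipschitz with values in $[1/L,L]$.
\end{assumption}

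\begin{assumption}\label{a3}
We have $0\le\omega\le w$. For each $k$, $g_k\in\cH^r(L)$, $\|J_k\|\le L$, and $X^\top J_k\ge0$ almost surely. For each $t$, the sequence $\tau_L,g_1(t),\ldots,g_m(t),\tau_U$ increases in steps of at least $\delta$.
\end{assumption}

\begin{assumption}\label{a4}
Every nonzero entry of $J_1,\ldots,J_m$ has absolute value at least $C_1a_n$.
\end{assumption}

Assumption \ref{a1} allows binary covariates. Assumption \ref{a2} gives the smooth part a positive Lipschitz density. The sign condition in Assumption \ref{a3} is automatic when $\omega=0$, since quantiles increase with the level. Assumption \ref{a4} is the beta-min condition, and it is vacuous when $m=0$. No irrepresentable condition is needed.

The first theorem shows that the clustered pattern can be recovered at signal strength $a_n$.

\begin{thm}\label{upper}
There is a constant $C_1$ for which the algorithm of Section \ref{alg} has the following property. With probability tending to one, uniformly over models satisfying Assumptions \ref{a1}--\ref{a4}, we have $\hat m=m$ and, for every $k\le m$,
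\[
\hat S_k=S_k,\qquad \|\hat J_k-J_k\|\lesssim a_n,\qquad \sup_t|\hat g_k(t)-g_k(t)|\le 3/\log n .
\]
\end{thm}

Since $\alpha>1$ and $h_0\le w$, the rate $a_n$ is polynomially smaller than $n^{-1/2}$. Theorem \ref{upper} thus recovers changes that are far smaller than the error $w$ in estimating the coefficients themselves.

The second theorem shows that weaker signals cannot even be detected, whatever the design.

\begin{thm}\label{lower}
Fix a law of $(T,X)$ satisfying Assumption \ref{a1} and an index $j$ with $X_j\ge0$ almost surely, for example $j=1$. Among models satisfying Assumptions \ref{a2}--\ref{a3}, let $\mathcal P_0$ be those with $m=0$, and let $\mathcal P_1(a)$ be those with $m=1$ and $J_1=ae_j$. There is a constant $c_1$ such that, whenever $0<a\le c_1a_n$,
\[
\inf_\phi\Big\{\sup_{P\in\mathcal P_0}P(\phi=1)+\sup_{P\in\mathcal P_1(a)}P(\phi=0)\Big\}\to1,
\]
where the infimum is over all tests $\phi$ based on the $n$ observations.
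\end{thm}

Together, the theorems show that detection of a single boundary and recovery of the whole pattern have the same threshold, up to a constant. Evaluating \eqref{rate} gives the following special case.

\begin{cor}
Under Assumptions \ref{a1}--\ref{a3}, the threshold for jumps at unknown constant levels ($\omega=0$, $r=\infty$) is
\[
a_n\asymp\begin{cases}n^{-(3s+1)/(4s+2)}\sqrt{\log n},&1<s<1+\sqrt2,\\ n^{-s/(s+1)},&s\ge1+\sqrt2.\end{cases}
\]
\end{cor}

The two regimes have a simple origin. A band of height $h$ in the response scale loses probability of order $\|J_k\|\wedge h$ if it covers a transition. Searching over $e^H$ bands incurs noise of order $(hH/n)^{1/2}$. A \emph{geometric scan} searches over all $\alpha$-smooth bands, so $H\asymp h^{-1/\alpha}$, and $h\asymp h_0$ gives $a_n^G$. A \emph{rank scan} lets quantile regression supply the shape of $\beta^c$ and searches only over boundaries. It needs the wider band $h\asymp w$ but has $H\asymp H_n$, which gives $a_n^R$. By Theorem \ref{lower}, no combination of the two sources of information improves on the better one.

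\subsection{Scan algorithm}\label{alg}

The algorithm takes $\omega$ and the fixed parameters as inputs. It uses the geometric scan if $a_n^G\le a_n^R$, and the rank scan otherwise. In the latter case $r>s$, because $h_0\le w$. The constants $z_1,C_2,C_3$ below are chosen in the proof.

Split the sample into three parts of size $\lfloor n/3\rfloor$. Partition $[0,1]$ into equal dyadic \emph{cells} of length $b\asymp n^{-1/(2s+1)}$, and also into equal dyadic \emph{blocks} $B$. The band height $h$ and the block length are
\[
h=4Lh_0,\ \ |B|\asymp h^{1/\alpha}\log n\ \ \text{(geometric)};\qquad
h=4Lz_1w,\ \ |B|\asymp \frac{\log n}{H_n}\ \ \text{(rank)}.
\]
Let $\EB$ denote the average over observations in the second part with $t_i\in B$. Both scans use the contrast
\[
W(y;q,l)=1\{q<y\le q+l+h\}-1\{q-h<y\le q\}.
\]

\medskip\noindent\textbf{Pilot fits}\\
For a level curve $u(t)$, let $\hat q_u(t,x)=x^\top\hat P(t)$. On each cell, $\hat P$ is a vector of polynomials of degree at most $\lceil s\rceil-1$ minimizing $\sum_i\rho_{u(t_i)}\{y_i-x_i^\top P(t_i)\}$ over the first-part observations in that cell, where $\rho_\tau(y)=y(\tau-1\{y<0\})$. This is local polynomial quantile regression \cite{Chaudhuri} with a moving level.

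Put $\eps_n=1/\log n$. We examine all pairs $(B,\tau)$ with $\tau$ in the grid $\eps_n\mathbb Z\cap[\tau_L+3\delta/4,\tau_U-3\delta/4]$. The \emph{fences} of such a pair are $q^\pm=\hat q_{\tau\pm3\eps_n}$.

\medskip\noindent\textbf{Geometric scan}\\
Let $V=\{v\in n^{-1}\mathbb Z^p:\|v\|\le2L\}$, and let $\Gamma_B$ be the net of $\alpha$-smooth maps $B\to\mathbb R^p$ defined in Appendix \ref{appA}. Set
\[
W_{\gamma,v}(t,x,y)=W(y;x^\top\gamma(t),x^\top v)
\]
if both $x^\top\gamma(t)$ and $x^\top\{\gamma(t)+v\}$ lie in $[q^-(t,x),q^+(t,x)]$, and set $W_{\gamma,v}=1$ otherwise. Call $v\in V$ \emph{admissible} if some $\gamma\in\Gamma_B$ satisfies
\begin{equation}\label{adm}
\EB\big[1\{X^\top(v-v')\ge0\}\,W_{\gamma,v}\big]\le C_2a_n\qquad\text{for all }v'\in V.
\end{equation}
Let $\hat v(B,\tau)$ maximize $\EB[X^\top v]$ over admissible $v$. Flag the pair if $\|\hat v(B,\tau)\|>C_3a_n$.

\medskip\noindent\textbf{Rank scan}\\
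Let $\cG_B\subset\cH^r(L)$ be a smallest $w$-net for the supremum norm on $B$. For $g\in\cG_B$ with $\sup_B|g-\tau|\le3\eps_n$, let $q_g$ be $\hat q_{g-(z_1+1)w}$ truncated to $[q^-,q^+]$, and put
\[
D(g)=-\EB\,W(Y;q_g(T,X),0).
\]
Let $\hat g(B,\tau)$ maximize $D$. Flag the pair if the maximum exceeds $C_3a_n$.

\medskip\noindent\textbf{Count and locate the boundaries}\\
In each block, link flagged levels that are at most $8\eps_n$ apart. Let $\hat m$ be the number of resulting groups. Let $\hat\tau_k(B)$ be the grid level nearest to the midpoint of the range of the $k$th lowest group. On $B$, set $\hat g_k=\hat\tau_k(B)$ for the geometric scan and $\hat g_k=\hat g(B,\hat\tau_k(B))$ for the rank scan.

\medskip\noindent\textbf{Estimate the jumps}\\
For the geometric scan, take $\hat J_k=\hat v(B,\hat\tau_k(B))$ in the first block. For the rank scan, put $h'=w(\log n)^{r+1}$ if $r<\infty$ and $h'=w(\log n)^{3/4}$ if $r=\infty$. Let $q_i^L$ and $q_i^U$ be the values of $\hat q_{\hat g_k-h'}$ and $\hat q_{\hat g_k+h'}$ at $(t_i,x_i)$. Then $\hat J_k$ solves the linear equation
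\begin{equation}\label{refit}
\sum_{i\in\text{third part}}x_i\left[\frac{1\{q_i^L-h'<y_i\le q_i^L\}}{h'}\big(q_i^U-q_i^L-x_i^\top J\big)-1\{q_i^L<y_i\le q_i^U\}\right]=0 .
\end{equation}
In both cases $\hat S_k=\{j:|\hat J_{kj}|>C_3a_n\}$. If a step is undefined, or the blocks disagree on $\hat m$, the output is arbitrary.

All the nets have polynomial size, so the algorithm uses polynomially many quantile regressions and counts. The degree of the polynomial depends on the fixed parameters and may be large.

\section{Illustrations}\label{sec3}

Table \ref{tab} evaluates \eqref{rate} in several cases. Its last column gives $w$, below which a jump across age is undetectable by Proposition \ref{prop}. A KNN graph on the $(t,\tau)$ plane treats age and quantile level alike, but the two directions differ by a power of $n$.

\begin{table}[ht]\centering
\caption{Critical signal strength for clusters across quantile levels.}\label{tab}
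\begin{tabular}{lcclll}\toprule
Boundary & $s$ & $\omega$ & Optimal scan & $a_n$ & $w$\\ \midrule
constant & $3/2$ & $0$ & rank & $n^{-11/16}\sqrt{\log n}$ & $n^{-3/8}$\\
constant & $2$ & $0$ & rank & $n^{-7/10}\sqrt{\log n}$ & $n^{-2/5}$\\
constant & $3$ & $0$ & geometric & $n^{-3/4}$ & $n^{-3/7}$\\
constant & $3$ & $w$ & rank & $n^{-5/7}\sqrt{\log n}$ & $n^{-3/7}$\\
$r=4$ & $3/2$ & $0$ & rank & $n^{-41/64}$ & $n^{-3/8}$\\
$r=2$ & $2$ & $0$ & geometric & $n^{-2/3}$ & $n^{-2/5}$\\ \bottomrule
\end{tabular}
\end{table}

For $\omega=0$, comparing exponents shows that $a_n^R=o(a_n^G)$ exactly when
\[
\frac1r<\frac{1+2s-s^2}{s(s+1)}.
\]
So rank information helps only if the boundary is sufficiently smoother than the surface, and for exact jumps it does not help once $s\ge1+\sqrt2$.

The fourth row concerns a continuous transition. If $\Psi_k$ is linear on its zone and $\|J_k\|\asymp a_n$, the conditional density drops there by a fraction $O(a_n/w)$, which tends to zero. The pattern is recovered although the density stays bounded away from zero.

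\section{Conclusion}\label{sec4}

Under Assumptions \ref{a1}--\ref{a3}, the rate \eqref{rate} separates clustered patterns across quantile levels that can be recovered from those that cannot be detected. It lies well below the parametric rate, and it is attained by counting observations in thin bands.

Several questions remain. We have not treated growing $p$, unknown smoothness, or boundaries that cross or end inside the age range. The accuracy $1/\log n$ for locating the boundaries was chosen for simplicity. The algorithm establishes what is attainable, and its constants would have to be calibrated before use with health data. Our results also do not decide whether some convex fused penalty attains $a_n$.

\appendix
\section{Additional notations}\label{appA}

\textbf{Inserted length.} Fix $(t,x)$ in the support of $(T,X)$ and suppress it from the notation. Write $Q=x^\top\beta^o(t,\cdot)$, $Q^c=x^\top\beta^c(t,\cdot)$ and $\ell_k=x^\top J_k$. Let $F$ be the conditional distribution function of $Y$, and call $F(y)$ the \emph{rank} of $y$. Since $Q$ is strictly increasing on $\Delta$, $F$ is continuous on $(Q(\tau_L),Q(\tau_U))$, and we work on this interval.

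Let $f^c$ be the derivative of the inverse of $Q^c$. By Assumption \ref{a2}, it is $L^4$-Lipschitz with values in $[1/L,L]$. With $\Pi(y)=Q^c(F(y))$ we have
\begin{equation}\label{collapse}
P(y<Y\le y'\mid t,x)=\int_{\Pi(y)}^{\Pi(y')}f^c,\qquad \Pi(y')-\Pi(y)=y'-y-\mu(y,y'],
\end{equation}
where the second identity defines $\mu$. Because $Q(F(y))\le y\le Q(F(y)+)$, the continuous function $y-\Pi(y)$ lies between $\sum_k\ell_k\Psi_k(t,F(y))$ and $\sum_k\ell_k\Psi_k(t,F(y)+)$, and it is nondecreasing. Hence $\mu$ is a nonnegative measure, and $F$ is $L$-Lipschitz. The measure $\mu$ records the length that the clustered part inserts into the response axis.

Put $\gamma_k(t)=\beta^c(t,g_k(t))+\sum_{k'<k}J_{k'}$, so that $Q(g_k)=x^\top\gamma_k$. The measure $\mu$ gives mass $\ell_k$ to $[x^\top\gamma_k,Q((g_k+\omega)+)]$ and has no mass outside these intervals. Across the $k$th interval, $\Pi$ increases by at most $L\omega$. This interval therefore has length at most $\ell_k+L\omega$, and
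\begin{equation}\label{mass}
\mu[x^\top\gamma_k,\,x^\top\gamma_k+y]\ge\ell_k\wedge(y-L\omega),\qquad y\ge 0.
\end{equation}
We also note the following consequence of Assumption \ref{a1}:
\begin{equation}\label{design}
E(|X^\top v|\mid T)\ge \frac{E\{(X^\top v)^2\mid T\}}{L\|v\|}\ge\frac{\|v\|}{L^2},\qquad v\ne0 .
\end{equation}

\medskip\noindent\textbf{Nets.} By the chain rule there is a constant $L'$ such that $\cH^\alpha(L')^p$ contains all the maps $\gamma_k-ye_1$ with $0\le y\le1$, and all the maps $\beta^c(\cdot,\tau)+\sum_{k'\le k}J_{k'}$ with $0\le k\le m$. Let $\Gamma_B$ be a smallest $h/(8L)$-net of this class for the norm $\sup_B\|\cdot\|$.

The $\epsilon$-entropy of $\cH^\alpha(1)$ on $[0,1]$ in the supremum norm is $O(\epsilon^{-1/\alpha})$ \cite[Theorem 2.7.1]{VW}. On $B$, split each function into a Taylor polynomial and a remainder. The polynomials have a net of size $n^C$. After rescaling $B$ to $[0,1]$, the remainders lie in $\cH^\alpha(C|B|^\alpha)$. Hence $\log|\Gamma_B|\lesssim\log n+|B|h^{-1/\alpha}\lesssim\log n$. In the same way $\log|\cG_B|\lesssim\log n$ for the rank scan.

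\medskip\noindent\textbf{A family for the lower bounds.} Let $d_0=\{\tau_L\wedge(1-\tau_U)\}/2$ and $\tau_0=(\tau_L+\tau_U)/2$. Take functions $\eta,g$ with $|\eta|\le d_0/4$ and $g$ near $\tau_0$, and let $\ell=ax_j\in[0,d_0/2]$. Give $Y$ the conditional density
\begin{equation}\label{family}
\begin{cases}
1-\eta(t)/d_0,&0\le y\le d_0,\\
1-d(t,x,y),&d_0<y<1-d_0,\\
1+\{\eta(t)+\ell\}/d_0,&1-d_0\le y\le1,
\end{cases}
\end{equation}
where
\[
d(t,x,y)=\frac{\ell}{\omega+\ell}\,1\{0<y-g(t)-\eta(t)\le\omega+\ell\},
\]
and $d=0$ if $\ell=0$. For $\tau\in\Delta$, its quantile function is $\tau+\eta(t)+\ell\,\Psi(t,\tau)$. Here $\Psi$ rises linearly from $0$ to $1$ on $[g(t),g(t)+\omega]$, and it equals $1\{\tau>g(t)\}$ when $\omega=0$. This is model \eqref{clusters} with $\beta^c=\{\tau+\eta(t)\}e_1$ and $J_1=ae_j$, or with $m=0$ if $a=0$.

\section{Additional results}\label{appB}

\begin{prop}\label{prop}
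Fix a design satisfying Assumption \ref{a1}, and let $\omega=0$.
\begin{enumerate}
\item[(a)] Let $\tau_1,\ldots,\tau_n$ be uniform on $\Delta$, independent of each other and of the data. Consider models satisfying Assumptions \ref{a2}--\ref{a3} with one constant boundary and $J_1=(d_0/2)e_1$. In the worst case, every rule assigning the nodes $(t_i,\tau_i)$ to the two clusters makes at least $c\sqrt n$ errors in expectation, and is entirely correct with probability at most $3/4+o(1)$.
\item[(b)] If $a=o(w)$, there is a model with $\beta^o=(\tau+a1\{t>1/2\})e_1$ whose $n$-sample law is at total variation distance $o(1)$ from that of a model in $\mathcal P_0$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) In \eqref{family}, take $(\eta,g)=(0,\tau_0)$ and $(\eta,g)=(-c/\sqrt n,\tau_0+c/\sqrt n)$. The densities agree on the middle interval and differ by $O(c/\sqrt n)$ on the outer ones. For small $c$, the $n$-sample laws are therefore within total variation $1/2$. Each node with $\tau_0<\tau_i\le\tau_0+c/\sqrt n$ has opposite labels in the two models, so its two error probabilities sum to at least $1/2$. The expected number of such nodes is of order $\sqrt n$, and at least one exists with probability tending to one.

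(b) In \eqref{family} with $\ell=0$, compare $\eta=a1\{t>1/2\}$ with $\eta=a\chi((t-1/2)/b)$. Here $\chi$ is smooth and monotone, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The second model is in $\mathcal P_0$ because $ab^{-s}\to0$. The Kullback--Leibler divergence between the samples is $O(nba^2)=o(1)$.
\end{proof}

\section{Technical proofs}\label{appC}

We use the inequalities of Bernstein and Hoeffding, the bounded differences inequality, symmetrization and contraction in their standard forms \cite{BLM}. Throughout, $n$ is large.

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
The proof relies on Lemmas \ref{window} and \ref{pilot} below. All claims hold on events whose probability tends to one uniformly over the model. The sample counts in cells and blocks are of order $nb$ and $n|B|$, and we condition on which observations fall in each.

\medskip\noindent\emph{Step 1: fences.}
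Let $t_B$ be the left endpoint of $B$. On the cells meeting $B$, the $k$th transition zone stays within $o(\eps_n)$ of $g_k(t_B)$. Call $(B,\tau)$ \emph{empty} if $|g_k(t_B)-\tau|>4\eps_n$ for all $k$, and \emph{$k$-centered} if $|g_k(t_B)-\tau|\le2\eps_n$. We only need to analyze these two kinds of pairs.

Lemma \ref{pilot} with $zw=\eps_n/2$ shows that the ranks of their fences are within $\eps_n/4$ of $\tau\pm3\eps_n$. Since $h=o(\eps_n)$, Lemma \ref{window} applies to every band inside $[q^--h,q^++h]$. For an empty pair, $\mu$ vanishes on this interval. For a $k$-centered pair, $\mu$ has mass $\ell_k$ there, all of it between the fences and at distance at least $\eps_n/(2L)$ from both.

Condition on the first part of the sample. Let $E_B$ denote expectation given $T\in B$, and put $\lambda=\log n/(n|B|)$. For both scans,
\[
(h\lambda)^{1/2}\asymp a_n,\qquad\lambda\lesssim h,\qquad h^2+n^{-1}\lesssim a_n,
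\]
where the last relation uses $h\lesssim w$ and $nw^3\to0$. In particular $\lambda\lesssim a_n$. By Bernstein's inequality, for any prescribed family of $n^C$ functions with $|\varphi|\le1$,
\begin{equation}\label{bern}
|\EB\varphi-E_B\varphi|\lesssim(\lambda E_B\varphi^2)^{1/2}+\lambda
\end{equation}
simultaneously over the family and all blocks.

\medskip\noindent\emph{Step 2: geometric scan.}
Let $\varphi$ be any of the functions averaged in \eqref{adm}. We have $W^2=W+2\cdot1\{q-h<y\le q\}$, so $E_B\varphi^2\le E_B\varphi+2Lh$. Thus \eqref{bern} gives
\begin{equation}\label{rel}
|\EB\varphi-E_B\varphi|\le\tfrac12(E_B\varphi)_++Ca_n .
\end{equation}

Consider a $k$-centered pair. Choose $v^o\in V$ with $\|v^o-J_k\|\lesssim1/n$, and $\gamma^o\in\Gamma_B$ within $h/(8L)$ of $\gamma_k-(h/4)e_1$. Then $q=x^\top\gamma^o$ lies in $[x^\top\gamma_k-3h/8,x^\top\gamma_k-h/8]$, and both $q$ and $q+x^\top v^o$ lie between the fences. As $L\omega\le h/4$, the interval $(q,q+x^\top v^o+h]$ carries the whole mass $\ell_k$. Lemma \ref{window} gives $E(W_{\gamma^o,v^o}\mid T,X)=O(h^2+1/n)$. By \eqref{rel}, $v^o$ is admissible if $C_2$ is large.

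Now let $v$ be admissible with witness $\gamma$, and put $\xi=v-v^o$. At every $(t,x)$ with $t\in B$ and $x^\top\xi\ge0$,
\[
E(W_{\gamma,v}\mid t,x)\ge c\,x^\top\xi-C(h^2+1/n).
\]
Between the fences, this follows from Lemma \ref{window}, because $\mu(I^1)\le\ell_k$ and $\mu(I^0)\ge0$. Otherwise $W_{\gamma,v}=1$ and $x^\top\xi\le4L^2$. Taking $v'=v^o$ in \eqref{adm} and using \eqref{rel}, we obtain $E_B(X^\top\xi)_+\lesssim a_n$.

For $v=\hat v$ we also have $\EB[X^\top\xi]\ge0$. By \eqref{bern}, $\|\EB X-E_BX\|=o(1)$, so $E_B[X^\top\xi]\ge-o(1)\|\xi\|$. Therefore \eqref{design} yields
\[
\|\xi\|/L^2\le E_B|X^\top\xi|=2E_B(X^\top\xi)_+-E_B[X^\top\xi]\le Ca_n+o(1)\|\xi\|.
\]
Hence $\|\hat v-J_k\|\le C_3a_n$ for a suitable $C_3$.

For an empty pair, repeat the argument with $v^o=0$, with $\ell_k$ replaced by $0$, and with $\gamma^o$ approximating $\beta^o(\cdot,\tau)$. This gives $\|\hat v\|\le C_3a_n$. If $C_1>2C_3$, all centered pairs are flagged and no empty pair is.

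\medskip\noindent\emph{Step 3: rank scan.}
Here $E_BW^2\le2Lh$. Fix $z_1\ge4\vee z_0$, with $z_0$ from Lemma \ref{pilot}. By \eqref{bern} and Lemma \ref{window}, we can choose $C_3$, depending on $z_1$, so that
\begin{equation}\label{Dbar}
|D(g)-\bar D(g)|\le C_3a_n,\qquad \bar D(g)=E_B\big[\tilde f\,\{\mu(q_g,q_g+h]-\mu(q_g-h,q_g]\}\big].
\end{equation}
For an empty pair $\bar D=0$, so the pair is not flagged.

Consider a $k$-centered pair, and put $\kappa=\|J_k\|\wedge h$. The integrand in \eqref{Dbar} is at most $L^2\kappa$ in absolute value. Say that a cell \emph{fails} for $g$ if the hypothesis of Lemma \ref{pilot} holds there for $z=z_1$ and $u=g-(z_1+1)w$, but its conclusion does not. Failures in different cells are independent. Each block is a union of at least $n^c$ cells, because $r>s$. By Hoeffding's inequality, the fraction of failing cells is at most $\epsilon=2\exp(-cz_1^2)$, simultaneously for all $B$ and $g\in\cG_B$.

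Choose $g^o\in\cG_B$ within $w$ of $g_k$. Its level curve lies in $[g_k-(z_1+2)w,g_k-z_1w]$. On a cell that does not fail, the rank of $q_{g^o}$ thus lies in $[g_k-2z_1w,g_k-z_1w/2]$. It follows that $0<x^\top\gamma_k-q_{g^o}\le h/2$. The lower band has no $\mu$-mass. By \eqref{mass}, the upper band has mass at least
\[
\ell_k\wedge(h/4)\ge \ell_k\kappa/(4L\|J_k\|).
\]
By \eqref{design}, the integrand then has conditional mean at least $c_2\kappa$ given $T$, where $c_2=1/(4L^4)$. Take $z_1$ so large that $\epsilon\le c_2/(8L^4)$. The failing cells have conditional probability at most $L^2\epsilon$, so
\[
\bar D(g^o)\ge c_2\kappa(1-L^2\epsilon)-L^4\epsilon\kappa\ge c_2\kappa/2 .
\]
Since $h/a_n\to\infty$, a large $C_1$ ensures $\kappa\ge8C_3a_n/c_2$. Then the pair is flagged, and its maximizer $\hat g$ satisfies $\bar D(\hat g)\ge c_2\kappa/4$.

Call a cell \emph{far} if $|\hat g-g_k|>(L+1)h$ throughout it. The hypothesis of Lemma \ref{pilot} holds on a far cell. If the cell does not fail, the ranks in both bands avoid the transition zone, whether or not the fit is truncated at a fence. The integrand is then zero. If $\nu$ is the fraction of cells in $B$ that are not far, we get
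\[
c_2\kappa/4\le\bar D(\hat g)\le L^4\kappa(\epsilon+\nu),\qquad\text{so that}\qquad\nu\ge c_2/(8L^4).
\]
For $r=\infty$ this gives $|\hat g-g_k|\lesssim h$. For $r<\infty$ it provides $\lceil r\rceil$ points of $B$, at mutual distances at least $c|B|$, where $|\hat g-g_k|\lesssim h$. On $B$, the function $\hat g-g_k$ is a polynomial of degree at most $\lceil r\rceil-1$ plus $O(|B|^r)$. Lagrange interpolation gives $\sup_B|\hat g-g_k|\lesssim h+|B|^r$. In both cases,
\begin{equation}\label{loc}
\sup_B|\hat g-g_k|=o(h').
\end{equation}

\medskip\noindent\emph{Step 4: counting.}
For either scan, every flagged level is within $4\eps_n$ of some $g_k(t_B)$, and every grid level within $2\eps_n$ of $g_k(t_B)$ is flagged. The boundaries are $\delta$ apart, so each block has exactly $m$ groups. The smallest member of the $k$th group lies in $g_k(t_B)+[-4\eps_n,-\eps_n]$, and the largest lies in $g_k(t_B)+[\eps_n,4\eps_n]$. Their midpoint is within $3\eps_n/2$ of $g_k(t_B)$. Hence $(B,\hat\tau_k(B))$ is $k$-centered. Together with \eqref{loc}, this proves the claims on $\hat m$ and $\hat g_k$.

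\medskip\noindent\emph{Step 5: jumps.}
For the geometric scan, Step 2 gives $\|\hat J_k-J_k\|\le C_3a_n$.

For the rank scan, apply Lemma \ref{pilot} with $zw=h'/2$ to $u=g\pm h'$, for all $g\in\cG_B$ with $\sup_B|g-g_k|\le h'/4$. Since $z^2/\log n\to\infty$, its conclusion holds for all these $g$ and all cells of $B$. By \eqref{loc}, the ranks of $q^L$ and $q^U$ lie on opposite sides of the $k$th zone and within $2h'$ of $g_k$. Thus $\mu(q^L,q^U]=\ell_k$ and $\mu(q^L-h',q^L]=0$, and $\zeta=q^U-q^L-\ell_k$ lies in $[0,4Lh']$.

Condition on the first two parts, and write $f_0=f^c(\Pi(q^L))$. By \eqref{collapse},
\[
P(q^L-h'<Y\le q^L\mid t,x)=f_0h'+O(h'^2),\qquad P(q^L<Y\le q^U\mid t,x)=f_0\zeta+O(h'^2).
\]
At $J=J_k$, each summand of \eqref{refit} therefore has mean $O(h'^2)$ and second moment $O(h')$. After dividing by the number of summands, the matrix multiplying $-J$ is $E[f_0XX^\top]+o_p(1)$, because $nh'\to\infty$. The eigenvalues of $E[f_0XX^\top]$ are at least $L^{-2}$. Chebyshev's inequality gives
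\[
\|\hat J_k-J_k\|=O_p\{h'^2+(h'/n)^{1/2}\}=o_p(a_n),
\]
since $h'=o(wH_n)$, and $nh'^3\to0$ for $s>1$.

In both cases, $C_1>2C_3$ implies $\hat S_k=S_k$. This completes the proof.
\end{proof}

The first lemma expresses the mean of the contrast through the inserted length.

\begin{lemma}\label{window}
Let $l\ge-h$, $I^0=(q-h,q]$ and $I^1=(q,q+l+h]$. Suppose that the ranks of all points of $I^0\cup I^1$ lie in $[\tau_L+\delta/4,\tau_U-\delta/4]$. Then, for some $\tilde f\in[1/L,L]$,
\[
E\{W(Y;q,l)\mid t,x\}=\tilde f\,\{l-\mu(I^1)+\mu(I^0)\}+O(h^2).
\]
\end{lemma}

\begin{proof}
Put $y_0=\Pi(q)$ and $l_i=|I^i|-\mu(I^i)$ for $i=0,1$. By \eqref{collapse}, the expectation equals $\int_{y_0}^{y_0+l_1}f^c-\int_{y_0-l_0}^{y_0}f^c$. Since $0\le l_0\le h$ and $f^c$ is Lipschitz, the second integral is $\int_{y_0}^{y_0+l_0}f^c+O(h^2)$. Apply the mean value theorem to $\int_{y_0+l_0}^{y_0+l_1}f^c$.
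\end{proof}

The second lemma shows that a pilot fit is accurate close to a boundary, whatever the size of the jump.

\begin{lemma}\label{pilot}
There are constants $z_0$ and $c$ such that the following holds for $z_0\le z\le\delta/(2w)$. Let $u$ be a constant or, if $r>s$, a constant shift of a member of $\cH^r(L)$. Suppose that, throughout a cell, $u(t)$ lies in $[\tau_L+\delta/2,\tau_U-\delta/2]$ and at distance at least $zw$ from every transition zone. Given that the cell contains $N\ge nb/(8L)$ observations of the first part, with probability at least $1-\exp(-cz^2)$,
\[
|F(\hat q_u(t,x)\mid t,x)-u(t)|\le zw/2
\]
for all $(t,x)$ in the support with $t$ in the cell.
\end{lemma}

\begin{proof}
By continuity, $u$ stays on one side of each zone. So the target $q_0=x^\top\beta^o(t,u(t))$ equals $x^\top\{\beta^c(t,u(t))+J\}$ for a constant vector $J$. The conditional density of $Y$ lies in $[1/L,L]$ within distance $zw/L$ of $q_0$.

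Rescale the cell to $[0,1]$, write $\bar t$ for the rescaled age, and put $Z=x\otimes(1,\bar t,\ldots,\bar t^{\lceil s\rceil-1})^\top$. Then $\|Z\|\le C$, and the eigenvalues of $E[ZZ^\top]$ on the cell are at least $c$. Taylor's theorem gives $\vartheta^o$ with $|Z^\top\vartheta^o-q_0|\lesssim b^s\asymp w$.

Let $R=c'zw$. For $c'$ small and $z_0$ large, $|Z^\top\vartheta-q_0|\le zw/(2L)$ on the ball $\|\vartheta-\vartheta^o\|\le R$. For such $\vartheta$, the conditional excess check loss over $q_0$ is $\int_{q_0}^{Z^\top\vartheta}\{F(y)-u\}\,dy\asymp(Z^\top\vartheta-q_0)^2$. On the boundary of the ball, the expected loss therefore exceeds its value at $\vartheta^o$ by at least $cR^2-Cw^2\ge cR^2/2$.

Consider the supremum over the ball of the absolute deviation of the empirical loss difference from its mean. By symmetrization and contraction, its expectation is $O(R/\sqrt N)=O(Rw)$. Changing one observation changes it by $O(R/N)$. For $z_0$ large, it exceeds $cR^2/4$ with probability at most $\exp(-cNR^2)\le\exp(-c''z^2)$. Outside this event, convexity places every minimizer in the ball. The claim follows because $F$ is $L$-Lipschitz.
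\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
We put the same prior on $(\eta,g)$ in \eqref{family} under both hypotheses, and show that the two mixtures are at total variation distance $o(1)$. Let $c_*=Lc_1\le1$, $\bar a=c_*a_n$ and $\varrho=\omega+\bar a$. Then $\ell\le\bar a$, $\varrho\le2w$ and $n\bar a^2\to0$. Implicit constants below do not depend on $c_*$.

\medskip\noindent\emph{Step 1: the prior.}
Choose nonnegative integers $l_0,l_1,l_2$ with
\[
2^{-l_0}\asymp w^{1/s},\qquad 2^{-l_1}\asymp\varrho^{1/\alpha},\qquad 2^{-l_2}\asymp w^{1/r},\qquad l_1\ge l_0\vee l_2 .
\]
This is possible because $\varrho\le2w$. Let $\varphi$ be a smooth function with $0\le\varphi\le1$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Put $\varphi_{li}(t)=\varphi(2^lt-i)$ for $0\le i\le2^l$. For given $l$ and $t$, at most two of these are nonzero and at least one equals $1$. Define
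\[
\eta=\sum_{l=l_0}^{l_1}A_l\sum_i\xi_{li}\varphi_{li},\qquad
g=\tau_0+c_0\zeta_*+\sum_{l=0}^{l_1}B_l\sum_i\zeta_{li}\varphi_{li},
\]
where all $\xi_{li},\zeta_{li},\zeta_*$ are independent and uniform on $[-1,1]$. The amplitudes are
\begin{align*}
A_l&=c_02^{-ls}\big[1\{l=l_0\}+(1+l_1-l)^{-2}\big],\\
B_l&=c_02^{-lr}\big[(1+l_1-l)^{-2}+(1+|l-l_2|)^{-2}\big],
\end{align*}
with $A_l=0$ for $l<l_0$, and $B_l=0$ if $r=\infty$.

The sums $\sum_lA_l2^{ls}$ and, for finite $r$, $\sum_lB_l2^{lr}$ are $O(c_0)$. Also $|\eta|\lesssim w$ and $|g-\tau_0|\lesssim c_0$. For small $c_0$, the resulting models lie in $\mathcal P_0$ when $\ell=0$ and in $\mathcal P_1(a)$ when $\ell=ax_j$.

\medskip\noindent\emph{Step 2: the rank information.}
It suffices to consider a Poisson sample of mean size $2n$, which has at least $n$ points with probability tending to one. Under the alternative, delete the term $\ell$ from the third line of \eqref{family}. For each $(\eta,g)$, this changes the law of the Poisson process by $O(n\bar a^2)=o(1)$ in squared Hellinger distance.

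The points in the two outer intervals now have the same law under both hypotheses. Their $y$-coordinates are uniform, and their $(t,x)$-intensities are $2n\{d_0\pm\eta(t)\}\,dP_{T,X}$. These points are informative about $\eta$, and hence about the position of the transition. We decompose them so that the posterior of the coefficients is a product measure.

Let $\kappa_l=d_02^{l_0-l}/4$ for $l_0\le l\le l_1$. Then
\[
d_0\pm\eta=\Big(d_0-\sum_{l,i}\kappa_l\varphi_{li}\Big)+\sum_{l,i}(\kappa_l\pm A_l\xi_{li})\varphi_{li}.
\]
All terms are nonnegative, since $\epsilon_l=A_l/\kappa_l\le1/2$ for large $n$. Each outer process is thus a superposition of independent processes, one for each term. We reveal which term generated each point, which can only help a test.

The revealed data depend on $\eta$ only through counts $N_{li}^\pm$. Given $\eta$, these are independent Poisson variables with means $\nu_{li}(1\pm\epsilon_l\xi_{li})$, where $\nu_{li}=2n\kappa_lE\varphi_{li}(T)$. Moreover,
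\begin{equation}\label{info}
\nu_{li}\epsilon_l^2\lesssim n2^{-l}A_l^2/\kappa_l\lesssim n2^{-l_0-2ls}\lesssim1 .
\end{equation}

Draw the counts from their marginal law. Then draw $(\eta,g)$ and $(\eta',g')$ independently from the posterior. The pairs $(\xi_{li},\xi'_{li})$ are independent across $(l,i)$, and we claim that each has a bounded density.

Drop the indices. The likelihood ratio of $\xi$ to $0$ is $\Lambda_\xi=(1+\epsilon\xi)^{N^+}(1-\epsilon\xi)^{N^-}$. By Jensen's inequality and symmetry of the prior, its prior mean satisfies $\bar\Lambda\ge(1-\epsilon^2)^{(N^++N^-)/2}$. Let $E_0$ denote expectation at $\xi=0$. The density of $(\xi,\xi')$ relative to the uniform law is
\[
E_0\frac{\Lambda_\xi\Lambda_{\xi'}}{\bar\Lambda}\le\exp\Big\{2\nu\Big(\frac{1+\epsilon^2\xi\xi'}{\sqrt{1-\epsilon^2}}-1\Big)\Big\}\le e^{4\nu\epsilon^2}\le C,
\]
by \eqref{info}. The $\zeta$'s keep their prior. Hence all the differences $\xi_{li}-\xi'_{li}$, $\zeta_{li}-\zeta'_{li}$ and $\zeta_*-\zeta'_*$ are independent and have densities bounded by a constant.

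\medskip\noindent\emph{Step 3: the second moment.}
Under the null, the points in the middle interval form a Poisson process of intensity $2n\,dy\,dP_{T,X}$, independent of the counts. Under the alternative this intensity is multiplied by $1-d$. The null expectation of the product of the likelihood ratios for $d$ and $d'$ is $\exp(2n\iint dd'\,dy\,dP_{T,X})$.

Put $Z=\eta+g-\eta'-g'$. Since $\ell^2/(\omega+\ell)$ increases with $\ell$,
\[
\int dd'\,dy\le(\bar a^2/\varrho)\,1\{|Z(t)|\le\varrho\}.
\]
With $\theta=2nL\bar a^2/\varrho$, the chi-square divergence between the two mixtures therefore satisfies
\begin{align}
\chi^2&\le E\exp\Big(\theta\int_0^11\{|Z(t)|\le\varrho\}\,dt\Big)-1\notag\\
&=\sum_{k\ge1}\theta^k\int_{0<t_1<\cdots<t_k<1}P\big(\max_{i\le k}|Z(t_i)|\le\varrho\big)\,dt_1\cdots dt_k.\label{series}
\end{align}

We bound these probabilities by a local nondeterminism argument, in the spirit of \cite{Berman,BPP,HM}. Let
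\[
\sigma(u)=\max\{A_l\vee B_l:\ l\le l_1,\ 2^{1-l}\le u\},\qquad G(u)=1\wedge\{C\varrho/\sigma(u)\},
\]
with $G(u)=1$ when there is no such $l$.

If $2^{1-l}\le t_k-t_{k-1}$, some $\varphi_{li}$ equals $1$ at $t_k$ and vanishes on $[0,t_{k-1}]$. Condition on all coefficient differences except the one with amplitude $A_l\vee B_l$ at this $(l,i)$. Then $Z(t_1),\ldots,Z(t_{k-1})$ are fixed, while $Z(t_k)$ has density at most $C/(A_l\vee B_l)$. Iterate, and use $\zeta_*-\zeta'_*$ for $t_1$. This gives
\[
P\big(\max_{i\le k}|Z(t_i)|\le\varrho\big)\le C\varrho\prod_{i=2}^kG(t_i-t_{i-1}).
\]
The spacings sum to at most one. For any $M\ge0$, \eqref{series} thus yields
\begin{equation}\label{geo}
\chi^2\le C\theta\varrho\,e^M\sum_{k\ge0}(\theta I_M)^k,\qquad I_M=\int_0^1e^{-Mu}G(u)\,du .
\end{equation}

\medskip\noindent\emph{Step 4: the two thresholds.}
Take $M=0$ if $r<\infty$, and $M=(\log n)/4$ if $r=\infty$. We show that
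\begin{equation}\label{IM}
I_M\lesssim\varrho^{1/\alpha}+\varrho/(wH_n).
\end{equation}
The range $u<2^{1-l_1}$ contributes $O(\varrho^{1/\alpha})$. Split the rest into the ranges $2^{1-l}\le u<2^{2-l}$, $l\le l_1$.

If $r\le s$, use $\sigma(u)\ge B_l$ for every $l$. If $r>s$, use $\sigma(u)\ge A_l$ for $l\ge l_0$. As $\alpha>1$, these ranges contribute at most
\[
C\varrho\sum_{l\le l_1}2^{l(\alpha-1)}(1+l_1-l)^2\lesssim\varrho\,2^{l_1(\alpha-1)}\lesssim\varrho^{1/\alpha}.
\]
It remains to treat $r>s$ and $l<l_0$, where $\sigma(u)\ge A_{l_0}\gtrsim w$. For $r=\infty$, these ranges contribute $O(\varrho/(wM))$. For $r<\infty$, we also use $\sigma(u)\ge B_l$ when $l\le l_2$, and the contribution is at most
\[
C2^{-l_2}\varrho/w+C\varrho\sum_{l\le l_2}2^{l(r-1)}(1+l_2-l)^2\lesssim\varrho\,w^{1/r-1}.
\]
This proves \eqref{IM}. Consequently,
\[
\theta I_M\lesssim n\bar a^2\varrho^{1/\alpha-1}+\frac{n\bar a^2}{wH_n}.
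\]
The second term is at most $c_*^2$, because $\bar a\le c_*a_n^R$. For the first we use $\bar a\le c_*a_n^G$. If $h_0=\omega$, then $\varrho\ge h_0$ and the term is at most $c_*^2$. Otherwise $a_n^G=n^{-\alpha/(\alpha+1)}$, and $\varrho\ge\bar a$ bounds the term by $n\bar a^{1+1/\alpha}\le c_*$.

Hence $\theta I_M\le1/2$ for small $c_1$, and \eqref{geo} gives $\chi^2\lesssim n\bar a^2e^M$. For $r<\infty$ this tends to zero. For $r=\infty$ it is at most $Cn^{1/4}w\log n$, which also tends to zero because $w\le n^{-1/3}$. The sum of the two error probabilities of any test is therefore at least $1-o(1)$. This completes the proof.
\end{proof}

\end{document}
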